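# Minimal Collapsible Sets and the Worst-Case Cost of Fitted Marginals in Log-Linear Models of Bounded Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Collapsibility reduces the maximum likelihood fit of a target marginal to a fit on the minimal collapsible set, at a cost exponential in the treewidth $w$ of that set. We show that, for models of bounded order and worst-case data, little more can be saved. Take any hierarchical log-linear model whose generators contain at most $k$ variables, and any target. Every Boolean circuit of size up to a constant times $w/\operatorname{polylog} w$ can be encoded in a data set of polynomial size, with a number of levels depending only on $k$, so that a fitted probability on the target equals $S/(S+1)$, where $S$ counts the satisfying assignments. This gives a nearly sharp threshold for efficiently constructible sequences of such models on $n$ variables, with a sufficiently large constant number of levels. Fitted marginals are computable in polynomial time if $w=O(\log n)$. Under the randomized exponential time hypothesis, they cannot be approximated to a certain fixed accuracy in polynomial time once $w$ exceeds $\log n$ by a suitable power of $\log\log n$.

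## 1. Introduction

A hierarchical log-linear model is collapsible onto a set of variables if fitting the model and marginalizing to that set can be done in either order. Asmussen & Edwards (1983) characterized such sets. Madigan & Mosurski (1990) asked for the smallest one containing a given target and found it for decomposable models. General graphs were treated by Wang et al. (2011) and Heng & Sun (2023), and Heng et al. (2025) showed that the set can be built quickly by absorbing close minimal separators.

A main purpose of this work is to make fitting cheaper. Finding the minimal collapsible set is now easy, but the set can be large, and the model on it must still be fitted. Junction tree methods do this in time exponential in its treewidth. Is that cost necessary? There are reasons to doubt it. The analyst needs only a small table, to modest accuracy, and has the observations as well as their sufficient statistics. Moreover, variables absorbed in late rounds may be far from the target and lie on no induced path between target variables.

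Existing lower bounds do not settle the question. For inference with given parameters, large treewidth is an obstacle in every family of graphs, under standard complexity assumptions (Chandrasekaran et al., 2008; Kwisthout et al., 2010; Marx, 2010). Those arguments switch off unwanted interactions by setting their parameters to zero. Fitting has no such switch, since the data determine the margin of every generator. Indeed, adding one edge can turn an intractable fitted marginal into a closed formula (Example 1). Bresler et al. (2014) and Montanari (2015) proved that recovering parameters from moments is hard in general, and Tatti (2006) proved the same for maximum entropy queries. These results do not say which models and targets are hard.

In this paper we answer the question for models whose generators have at most $k$ variables. Let $w$ be the treewidth of the minimal collapsible set. Theorem 1 is an unconditional reduction that applies to every such model and target. It encodes any circuit of size up to a constant times $w/\operatorname{polylog}w$ in a data set with a number of levels depending only on $k$, so that the fitted target marginal counts the satisfying assignments. Theorems 2 and 3 then place the worst-case cost, up to polynomial factors, between $2^{\Omega(w/\operatorname{polylog}w)}$ and $2^{O(w)}$. The lower bound assumes the randomized exponential time hypothesis, that many levels, and mild conditions on the sequence of models. It holds at constant accuracy, and also for data whose maximum likelihood estimate on the collapsible set is strictly positive.

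The proof uses the separator structure of the minimal collapsible set. No generator separates a variable of that set from the target. Such a variable can therefore send the target a message that no generator avoiding the sender can read. We run a circuit on secret-shared bits in the part of the set that has large treewidth, and send its outcome to the target in this way. The generator margins then do not depend on the outcome, so they can be realized by observations that are easy to write down. Maximum likelihood restores the computations that those observations omit.

The masking devices are adapted from the private circuits of Ishai et al. (2003) and the private summation of Chaum (1988). Broadbent & Grilo (2022) used local simulability in a related way to prove hardness of a quantum marginal problem.

## 2. Hierarchical log-linear models and minimal collapsible sets

Let $V$ be a finite set of categorical variables. A hierarchical model $\mathcal L$ is specified by its *generators*, which are subsets of $V$ that cover $V$, none containing another. A *face* is a subset of a generator, possibly empty. The *order* of $\mathcal L$ is the largest size of a generator. Two variables are adjacent in the interaction graph $G$ if they lie in a common generator. For a graphical model, the generators are the maximal cliques.

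We write $G_U$ for the subgraph induced by $U$, and $\partial U$ for the set of neighbours of $U$ outside $U$. The model $\mathcal L_U$ has as generators the maximal intersections of $U$ with generators of $\mathcal L$. Its graph is $G_U$.

A data set is a list of $N$ cells. The *fit* $\hat p$ is the unique distribution of maximum entropy among those having the observed margins on all generators. It is the maximum likelihood estimate in the closure of $\mathcal L$ (Csiszár, 1975; Lauritzen, 1996, Ch. 4). A *query* on a nonempty target $A\subseteq V$ gives a set $E_a$ of levels for each $a\in A$ and asks for
$$\hat p(X_a\in E_a\text{ for all }a\in A).$$
A cell of the fitted marginal table is a special case.

Following Theorem 2.3 of Asmussen & Edwards (1983), we call $B$ *collapsible* if $\partial M$ is a face for every connected component $M$ of $G_{V\setminus B}$. The next lemma is essentially known; see also Wang et al. (2011) and Heng et al. (2025). We include a proof that covers zero counts and non-graphical models.

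**Lemma 1.**

(i) *If $B$ is collapsible, the marginal of $\hat p$ on $B$ is the fit of $\mathcal L_B$ to the data on $B$.*

(ii) *There is a smallest collapsible set $B\supseteq A$, and it can be found in polynomial time.*

(iii) *For this $B$, every face $f$ of $\mathcal L_B$ and every $v\in B\setminus f$, the graph $G_{B\setminus f}$ contains a path from $v$ to $A$.*

*Proof.* (i) The entropy satisfies $H(X_V)\le H(X_B)+\sum_M H(X_M\mid X_{\partial M})$, with equality under the corresponding conditional independences. Each generator lies in $B$ or in some $M\cup\partial M$, and the data fix the margin of each $\partial M$. The terms can therefore be maximized separately.

(ii) First, collapsibility is transitive. Let $B_1$ be collapsible in $\mathcal L$, let $B_2\subseteq B_1$ be collapsible in $\mathcal L_{B_1}$, and let $M$ be a component of $G_{V\setminus B_2}$. If $M$ misses $B_1$, it is a component of $G_{V\setminus B_1}$, so $\partial M$ is a face. Otherwise, paths through components of $G_{V\setminus B_1}$ can be shortened across their complete boundaries. Hence $M\cap B_1$ is a component of $G_{B_1\setminus B_2}$, with boundary $\partial M$ in $G_{B_1}$, and again $\partial M$ is a face.

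If $B_1$ and $B_2$ are both collapsible in $\mathcal L$, each component of $G_{B_1\setminus B_2}$ lies in a component of $G_{V\setminus B_2}$. So $B_1\cap B_2$ is collapsible in $\mathcal L_{B_1}$, and hence in $\mathcal L$. Thus a smallest set $B$ exists.

To find it, repeat the following deletions in the current model. Delete a non-target variable that lies in only one generator, or a component that misses $A$ in the graph with one generator removed. Both preserve collapsibility. If the current set is $B_1\ne B$, some component $M$ of $G_{B_1\setminus B}$ has its boundary in a current generator $e$. The first deletion is available if $M\subseteq e$, and the second otherwise.

(iii) Otherwise the component of $v$ in $G_{B\setminus f}$ misses $A$. Deleting it leaves a smaller collapsible set containing $A$. ∎

From now on $B$ is the minimal collapsible set containing $A$, and $w$ is the treewidth of $G_B$. Thus $w+1$ is the least possible size of the largest clique in a chordal supergraph of $G_B$.

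Circuits consist of two-input NAND gates and have one output. The *size* of a circuit is its number of inputs and gates. Bits are added in $\mathbb F_2$, and logarithms of sizes are to base two.

## 3. Encoding a circuit in a fitted marginal

By Lemma 1, the variables outside $B$ can be given arbitrary values. Until the statement of Theorem 1, we assume that $V=B$ and that $\mathcal L$ has order at most $k$, where $k\ge2$ is fixed.

### 3.1. Masking a circuit

We first express a circuit by small equations in such a way that a few bits reveal nothing about the computation.

**Lemma 2.** *Let $t\ge1$ and $m=2t+1$. Given a circuit of size $s$ with $S$ satisfying assignments, one can construct in polynomial time a system of $O(sm^4)$ equations over $\mathbb F_2$, each involving at most three bits, with distinguished bits $y_1,\dots,y_m$. Its solutions fall into $S+1$ classes of equal size, one of which is called null, with the following properties.*

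(a) *The sum $y_1+\dots+y_m$ is $0$ on the null class and $1$ on every other class.*

(b) *Any $t$ bits have the same joint distribution under the uniform distributions on all the classes.*

(c) *A uniform element of the null class can be computed in polynomial time from a uniform binary vector $\rho$. Each bit depends on $O(m^4)$ known coordinates of $\rho$, and each $y_j$ is linear in $\rho$.*

*Proof.* Take an unknown $z_i$ for each input and gate, and a further unknown $z_0$. Impose
$$
\begin{aligned}
z_0z_i+z_i&=0&&\text{for each input } i,\\
z_iz_j+z_l+z_0&=0&&\text{for each gate } l \text{ with inputs } i,j,\\
z_l+z_0&=0&&\text{for the output } l.
\end{aligned}\tag{1}
$$
If $z_0=0$, all the unknowns vanish. If $z_0=1$, the equations describe an accepting computation. So (1) has $S+1$ solutions, one of which is zero.

Write each $z_i$ as a sum of *shares* $z_{i1}+\dots+z_{im}$, and put $y_j=z_{0j}$. Each equation in (1) expands to $u_1+\dots+u_q=0$, where $2m\le q\le m^2+2m$ and every term is a share or a product of two shares. For each such equation, introduce new bits $\phi_{jl}=\phi_{lj}$, indexed by the edges of the complete graph on $\{1,\dots,q\}$. Replace the equation by
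$$u_j=\sum_{l\ne j}\phi_{jl}\qquad(j=1,\dots,q).\tag{2}$$
Call $(\phi_{jl})_{l\neq j}$ the $j$th *star*. Introducing a bit for each partial sum on the right of (2) gives equations in at most three bits. Each of these auxiliary bits is a function of one star.

The bits $\phi_{jl}$ with $j,l<q$ can be chosen freely. The first $q-1$ equations in (2) then determine the remaining bits $\phi_{jq}$, and the last holds exactly when $\sum_j u_j=0$. Hence every solution $z$ of (1) has the same number of extensions. These form its class, and the null class is that of $z=0$. This proves (a). For (c), let $\rho$ consist of the free bits $\phi_{jl}$ and the first $m-1$ shares of each unknown.

For (b), any $t$ bits are functions of some shares and some stars, at most $t$ in total. Fix one expanded equation, and let $I$ index its stars in this collection. Suppose that $u$ and $u'$ both sum to zero and agree on $I$. They differ at an even number of indices, all outside $I$. Pair these indices and flip $\phi$ on the resulting edges. This is a bijection from the solutions of (2) for $u$ to those for $u'$, and it fixes the stars in $I$.

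Thus the conditional distribution of those stars, given all the shares, depends only on $(u_j)_{j\in I}$. Different expanded equations have conditionally independent stars. The conditional distribution of the $t$ bits is therefore a function of at most $2t$ shares, and this function does not depend on $z$. Since $m>2t$, those shares are independent and uniform in every class. ∎

### 3.2. Placing the equations and reaching the target

The next lemma provides room for the equations. It combines known tools. Expanders were embedded with constant congestion by Chekuri & Ene (2013), and the version we use follows Chekuri & Chuzhoy (2015). The last step is the argument of Plotkin et al. (1994), in the form given by Krivelevich (2019).

**Lemma 3.** *There are an absolute constant $c\geq 1$ and a randomized polynomial-time algorithm with the following property. Let $\Gamma$ be a graph with $s\ge2$ nodes and maximum degree at most three, and let $G$ have treewidth at least $cs(\log s)^c$. With probability at least $1/2$, the algorithm finds nonempty connected sets $W_\gamma$ in $G$, one for each node $\gamma$ of $\Gamma$, such that every vertex lies in at most two of the sets and the sets of adjacent nodes intersect.*

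*Proof.* We use two published results.

The first is the path-of-sets theorem of Chekuri & Chuzhoy (2016, §3). There is a constant $c_0$ such that, if $G$ has treewidth at least $w_0$ and $w_0\ge c_0h(\ell\log w_0)^{c_0}$, a randomized polynomial-time algorithm finds the following with high probability.

- There are disjoint vertex sets $K_1,\dots,K_\ell$, and each $K_i$ contains disjoint sets $I_i,O_i$ of size $h$.
- Any two subsets of $I_i$ and $O_i$ of equal size are linked by that many disjoint paths in $G_{K_i}$.
- For $i<\ell$, there are $h$ paths linking $O_i$ to $I_{i+1}$. All these paths are mutually disjoint and have no inner vertex in any $K_j$.

The second is the cut-matching game of Khandekar et al. (2009). On an even number $h$ of points, a randomized polynomial-time strategy names $\ell=O(\log^2h)$ successive bisections, receiving an arbitrary perfect matching across each. With high probability, in the union of the matchings at least $c_1|D|$ edges leave every set $D$ with $|D|\le h/2$. Here $c_1>0$ is an absolute constant.

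Take $h$ even and about a large constant times $s(\log s)^5$. The first result applies if $c$ is large enough. Linking $I_i$ to $O_i$ for every $i$ gives $h$ disjoint paths, which we call *lines*. Each line contains one vertex of every $I_i$ and one of every $O_i$.

Play the game on the lines. In round $i$, link the vertices of $I_i$ on one side of the bisection to the vertices of $O_i$ on the other side by disjoint paths in $G_{K_i}$. These *links* define the required matching. Let $Y$ be the union of the matchings. Its degrees are at most $\ell$, so every set $D$ of at most $2h/3$ lines has at least $\alpha|D|$ neighbours in $Y$ outside $D$, where $\alpha=c_1/(2\ell)$.

We now find $\Gamma$ as a minor of $Y$. Let $\lambda$ be a large constant times $\alpha^{-1}\log h$. By the choice of $h$, we have $2s\lambda/\alpha\le h/4$. Maintain a partition of the vertices of $Y$ into a discarded set $D$, an unused set $U$, and sets $Y_\gamma$ for the nodes placed so far. Initially all vertices are unused. The invariants are as follows.

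- Each $Y_\gamma$ is connected and has size at most $\lambda$, and the sets of adjacent placed nodes are joined by an edge.
- The set $D$ has at most $\alpha|D|/2$ neighbours in $U$.
- $|D|\le h/4$.

Choose an unplaced node $\gamma$. If the set of some placed neighbour of $\gamma$ has no neighbour in $U$, move that set into $D$ and regard its node as unplaced. Otherwise choose a vertex of $U$ adjacent to each of these at most three sets, or any vertex of $U$ if there are none. Grow a breadth-first ball around each chosen vertex in the subgraph induced by $U$. If a ball $Q$ with $|Q|\le|U|/2$ has fewer than $\alpha|Q|/2$ neighbours in $U\setminus Q$, move it into $D$. If not, all the balls exceed $|U|/2$ within radius $O(\alpha^{-1}\log h)$ and meet pairwise. The chosen vertices then lie in a connected subset of $U$ of size at most $\lambda$, which becomes $Y_\gamma$.

Each step preserves the first two invariants and leaves $|D|\le2h/3$. Expansion gives $\alpha|D|\le\alpha|D|/2+s\lambda$, which restores the third. In particular, $U$ never becomes empty. Vertices move only from $U$ towards $D$, so all nodes are placed within $2h$ steps.

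Let $W_\gamma$ be the union of the lines in $Y_\gamma$ and the links between them. For each edge $\gamma\gamma'$ of $\Gamma$, add one link between $Y_\gamma$ and $Y_{\gamma'}$ to one of the two sets. A vertex of $G$ lies on at most one line and at most one link, so it lies in at most two sets. ∎

The minimality of $B$ is used only in the following lemma. Let $G^+$ be obtained from $G$ by adding a vertex $o$ adjacent to every vertex of $A$.

**Lemma 4.** *For each $v\in V$, one can find in polynomial time a subgraph $F$ of $G^+$ of maximum degree at most $2^{k+1}$ that contains, for every face $f$ with $v\notin f$, a path from $v$ to $o$ avoiding $f$.*

*Proof.* By Lemma 1(iii), $G^+$ contains such paths. We thin it using the theorem of Baswana et al. (2018). Given a digraph and a source, their algorithm finds a spanning subgraph with in-degrees at most $2^k$ that preserves reachability from the source after the deletion of any set of at most $k$ arcs. It runs in polynomial time for fixed $k$.

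Split each $u\in V$ into an arc $u^-u^+$. Replace each edge $uu'$ of $G$ by the arcs $u^+u'^-$ and $u'^+u^-$, and add the arcs $a^+o$ for $a\in A$. Apply the theorem with source $v^-$. Then apply it to the reversal of the result, with source $o$.

All in-degrees and out-degrees are now at most $2^k$. For a face $f$ not containing $v$, the vertex $o$ is still reachable from $v^-$ after deleting the at most $k$ arcs $u^-u^+$ with $u\in f$. Identifying $u^-$ with $u^+$ and ignoring directions gives $F$. ∎

### 3.3. The encoding algorithm

Put $t=6k$ and $m=12k+1$. Each variable will store a bounded number of bits, and its level will be the vector of those bits.

**Algorithm 1.** *Encoding a circuit in a data set.*

1. Construct the system of Lemma 2. Form a graph $\Gamma$ with one node for each equation, carrying the bits of that equation. For each bit, add a path of nodes carrying that bit, with one node joined to each equation in which the bit occurs. The maximum degree of $\Gamma$ is at most three.

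2. Find sets $W_\gamma$ by Lemma 3 and check their properties, reporting failure if none are found. Every vertex in $W_\gamma$ stores a copy of each bit carried by $\gamma$. Assign each equation to one vertex in the set of its node.

3. For $j=1,\dots,m$, choose a vertex $v_j$ that stores $y_j$, and take the subgraph $F_j$ given for $v_j$ by Lemma 4. Put a new bit $\psi_j(g)$ on each edge $g$ of $F_j$, stored at the ends of $g$ that lie in $V$. Assign to each $v\in V$ the equation
$$\sum_{g\ni v}\psi_j(g)=\begin{cases}y_j,&v=v_j,\\0,&v\ne v_j.\end{cases}\tag{3}$$

4. For $a\in A$, define $\tau_a(X_a)=\sum_j\psi_j(ao)$, where absent edges contribute zero.

5. Return the functions $\tau_a$ and a small data set from the null class, constructed in the proof below.

A vertex stores at most six bits in Step 2 and at most $m2^{k+1}$ bits in Step 3. The number of levels is therefore at most
$$d_k=2^{\,6+(12k+1)2^{k+1}}.$$

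We state the result for an arbitrary $V\supseteq B$, with the constant $c$ of Lemma 3.

**Theorem 1.** *For each $k\ge2$ there are a constant $C$ and a randomized polynomial-time algorithm as follows. Its input is a model $\mathcal L$, a target $A$ such that $\mathcal L_B$ has order at most $k$, and a circuit of size $s\ge2$. Let $r$ be the number of generators of $\mathcal L_B$, and let $S$ be the number of satisfying assignments of the circuit.*

*The algorithm either reports failure or returns at most $Cr$ observations on variables with at most $d_k$ levels, together with binary functions $\tau_a$ for $a\in A$, such that*
$$\hat p\Big\{\sum_{a\in A}\tau_a(X_a)=1\Big\}=\frac{S}{S+1}.\tag{4}$$
*At most $C$ of the functions are nonzero. If $w\ge Cs(\log s)^c$, the probability of failure is at most $1/3$.*

*Proof.* Reduce to $V=B$ and run Algorithm 1. The graph $\Gamma$ has $O(s)$ nodes for fixed $k$, so Lemma 3 applies when $C$ is large enough. Repeating the randomized steps gives the stated failure probability. At most $m2^{k+1}$ targets are adjacent to $o$ in some $F_j$, which bounds the number of nonzero functions.

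*Valid cells.* Call a cell *valid* if every vertex satisfies its assigned equations and adjacent vertices agree on every bit that they both store. Each of these conditions involves variables within one generator. The vertices storing a given bit form a connected set. Valid cells therefore correspond bijectively to solutions of the system of Lemma 2 together with (3).

Fix a path $P_j$ from $v_j$ to $o$ in $F_j$. The solutions of (3) are the vectors
$$\psi_j=y_j1_{P_j}+\zeta_j,\tag{5}$$
where $\zeta_j$ ranges over the cycle space of $F_j$. Their number does not depend on $y_j$. So the valid cells also form $S+1$ classes of equal size.

Summing (3) over $v\in V$ gives $\sum_{a}\psi_j(ao)=y_j$. Hence $\sum_a\tau_a(X_a)=\sum_jy_j$, which is $0$ on the null class and $1$ on the others.

*Generator margins.* We claim that the uniform distributions on all the classes have the same margin on each generator $e$. The vertices of $e$ store at most $6k=t$ bits from Step 2. By Lemma 2(b), the distribution of these bits does not depend on the class. The other bits stored in $e$ are the values of the $\psi_j$ on edges meeting $e$.

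Given all the bits from Step 2, the vectors $\psi_j$ are independent, and the distribution of $\psi_j$ depends only on $y_j$. If $v_j\in e$, then $y_j$ is among the $t$ bits just considered. If $v_j\notin e$, Lemma 4 gives a path from $v_j$ to $o$ in $F_j$ that avoids $e$. Flipping $\psi_j$ along this path is a bijection between the solutions of (3) for $y_j=0$ and those for $y_j=1$, and it changes no bit stored in $e$. In this case the part of $\psi_j$ stored in $e$ has a distribution that does not depend on $y_j$. The claim follows.

*The data.* We use a linear sample space, as in Alon et al. (1986). Extend the vector $\rho$ of Lemma 2(c) by the coordinates of each $\zeta_j$ in a basis of its cycle space. We obtain a polynomial-time map $\rho\mapsto x(\rho)$ that sends a uniform $\rho\in\mathbb F_2^K$ to a uniform cell of the null class.

By (5), each $\psi_j(g)$ is linear in $\rho$. So for each generator $e$, the restriction $x(\rho)_e$ is a function of the linear forms in a known space $\Lambda_e$. The dimension of $\Lambda_e$ is at most a constant $\kappa$ depending only on $k$.

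Let $b$ be the least integer with $2^b\ge2^{\kappa+1}r$, and choose a random linear map $R:\mathbb F_2^b\to\mathbb F_2^K$. A fixed nonzero form vanishes on the image of $R$ with probability $2^{-b}$. Hence, with probability at least $1/2$, no nonzero form in any $\Lambda_e$ does so. This condition can be checked in polynomial time.

When it holds, a basis of $\Lambda_e$ remains linearly independent after composition with $R$. Its values at $R\xi$ are then uniform when $\xi$ is uniform. The $2^b<2^{\kappa+2}r$ observations
$$x(R\xi),\qquad \xi\in\mathbb F_2^b,$$
therefore have exactly the generator margins of the uniform distribution on the null class.

*The fit.* Let $\pi$ be the uniform distribution on all valid cells. By the claim, $\pi$ has the observed generator margins. Any distribution with these margins is supported on valid cells, since each validity condition lies within a generator and holds in every observation. Thus $\pi$ has maximum entropy, and $\hat p=\pi$. The event in (4) consists of $S$ of the $S+1$ classes. ∎

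The observed frequency of the event in (4) is zero, whatever the circuit. Its fitted probability is zero if the circuit is unsatisfiable, and at least $1/2$ otherwise.

The data of Theorem 1 have many zero margins. The next result shows that these are not the source of the difficulty.

**Proposition 1.** *In Theorem 1, give each variable of $B$ exactly $d_k$ levels. For any $\delta>0$, the data can be replaced, in randomized time polynomial in the input length and $1/\delta$, by data whose fit under $\mathcal L_B$ is strictly positive and within total variation distance $\delta$ of the original fit.*

*Proof.* Since $d_k$ is a power of two, the linear sample space above also gives $O(r)$ observations whose generator margins are uniform. Replicate the two data sets and combine them so that the uniform one makes up a fraction $\eta$.

The new margins are those of $(1-\eta)\pi+\eta\nu$, where $\nu$ is uniform on the table over $B$. This mixture is strictly positive, so the new fit $p'$ is strictly positive too. Let $J$ be the set of valid cells and let $L=|B|\ln d_k$. Concavity of entropy gives $H(p')\ge(1-\eta)\ln|J|$. A union bound over the generators gives $\beta=1-p'(J)\le r\eta$.

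With $H_2$ denoting binary entropy, we have $H(p')\le H_2(\beta)+\beta L+H\{p'(\cdot\mid J)\}$. Therefore
$$\mathrm{KL}\{p'(\cdot\mid J)\,\|\,\pi\}=\ln|J|-H\{p'(\cdot\mid J)\}\le H_2(\beta)+(\beta+\eta)L.$$
By Pinsker's inequality, an inverse polynomial value of $\eta$ suffices. ∎

## 4. The cost of a fitted marginal

### 4.1. Upper bound

The upper bound combines collapsing with standard methods: junction tree propagation (Lauritzen & Spiegelhalter, 1988) and convex optimization of the likelihood (Singh & Vishnoi, 2014; Straszak & Vishnoi, 2019). We give a proof because the data may lie on the boundary of the marginal polytope.

**Theorem 2.** *For any hierarchical model whose variables have at most $d\ge2$ levels, a query on $A$ can be answered with error at most $\varepsilon$ in deterministic time $d^{O(w+1)}$ times a polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* Pass to $\mathcal L_B$ by Lemma 1, and find a tree decomposition of $G_B$ of width $O(w+1)$ (Bodlaender et al., 2016). Let $T(x)\in\{0,1\}^D$ list the indicators of the cells of all the generator tables. Every generator lies in a bag, so $D\le|B|d^{O(w+1)}$.

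Put $p_\theta(x)\propto\exp\{\theta\cdot T(x)\}$. The average negative log-likelihood is the convex function
$$\Phi(\theta)=H(\hat p)+\mathrm{KL}(\hat p\,\|\,p_\theta),$$
whose infimum is $H(\hat p)$.

We show that a nearly optimal parameter exists in a box of controlled size. Let $L$ be the natural logarithm of the number of cells, and let $0<\delta<1$. Choose $\theta$ with $\Phi(\theta)\le\inf\Phi+\delta$ and $\Phi(\theta)\le\Phi(0)=L$. Shift it so that $\sum_x\exp\{\theta\cdot T(x)\}=1$. Every observed cell then has $\theta\cdot T(x)\ge-NL$.

Put $M=(N+1)L+\ln(1/\delta)$, and consider the following system in $\theta'$:
$$\theta'\cdot T(x)=\theta\cdot T(x)\ \text{ if }\theta\cdot T(x)\ge-M,\qquad \theta'\cdot T(x)\le-M\ \text{ otherwise}.$$
It is feasible, its coefficients are $0$ or $1$, and its right-hand sides lie in $[-M,0]$. Cramer's rule, applied to a minimal face of the solution set, gives a solution with $\|\theta'\|_\infty\le D!\,M$. The weights of the observed cells are unchanged, and the normalizing constant is at most $1+\delta$. Hence $\Phi(\theta')\le\inf\Phi+2\delta$.

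Propagation on the tree decomposition evaluates $\Phi$ within the required time. It uses only sums and products of positive numbers, so floating-point arithmetic with polynomially many bits in the mantissa and exponent suffices. The ellipsoid method (Grötschel et al., 1988, §4.3) minimizes $\Phi$ over the box to within $\delta$, using a number of evaluations polynomial in $D$, $\log M$ and $\log(1/\delta)$.

The resulting $p_\theta$ satisfies $\mathrm{KL}(\hat p\,\|\,p_\theta)\le3\delta$. Take $\delta=\varepsilon^2/6$ and apply Pinsker's inequality. One more propagation answers the query. ∎

### 4.2. Lower bound

The randomized exponential time hypothesis states that satisfiability of 3-CNF formulas with $n$ variables has no bounded-error algorithm running in time $2^{o(n)}$. By the sparsification lemma (Impagliazzo et al., 2001), it also excludes time $2^{o(s)}$ for circuits of size $s$.

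Fix $k\ge2$, and put $\varepsilon_k=2^{-C-2}$, with $C$ as in Theorem 1. Let $(\mathcal L_n,A_n)$ be a sequence of models and targets, computable in time polynomial in $n$, where $\mathcal L_n$ has order at most $k$ and at most $n$ variables. Let $w_n$ be the treewidth of the minimal collapsible set. The *fitting problem* for the sequence is to answer a query on $A_n$ with error at most $\varepsilon_k$ and with probability at least $2/3$, given $n$ and $N$ observations on variables with at most $d_k$ levels.

**Theorem 3.** *For every such sequence, the following hold.*

(i) *If $w_n=O(\log n)$, the fitting problem is solvable in time polynomial in $n$ and $N$.*

(ii) *Suppose that $w_n/\{\log n\,(\log\log n)^c\}\to\infty$ and that the randomized exponential time hypothesis holds. Then the fitting problem has no algorithm running in time polynomial in $n$ and $N$. If also $w_{n+1}=O(w_n)$, it has no algorithm running in time*
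$$2^{\,o\{w_n/(\log w_n)^c\}}\,(nN)^{O(1)}.$$

(iii) *If $w_n\ge n^\gamma$ for some $\gamma>0$ and all large $n$, the fitting problem is NP-hard under randomized Turing reductions.*

*Parts* (ii) *and* (iii) *remain true for data whose fit on the minimal collapsible set is strictly positive.*

*Proof.* Part (i) follows from Theorem 2.

The event in (4) is a disjoint union of at most $2^{C-1}$ query events. An algorithm for the fitting problem, repeated to reduce its error probability, therefore estimates (4) to within $1/8$. This decides whether the circuit is satisfiable. It still does so after applying Proposition 1 with $\delta=1/16$, which will give the last assertion.

Given a circuit of size $s$, let $n(s)$ be the least $n$ with $w_n\ge Cs(\log s)^c$. Run the algorithm of Theorem 1 for $n=1,2,\dots$, with a few repetitions for each $n$, until it returns a data set. With high probability it does so at some $n\le n(s)$. The data set has $O(n^k)$ observations.

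In case (iii), $n(s)$ is polynomial in $s$, so this is a polynomial-time reduction.

In case (ii), we have $\log n(s)=o(s)$. Otherwise $\log n(s)\ge\eta s$ for some $\eta>0$ and infinitely many $s$. The growth condition would then give $w_{n(s)-1}\ge Cs(\log s)^c$ for all large such $s$, contradicting the definition of $n(s)$. A polynomial-time algorithm for the fitting problem would thus decide satisfiability in time $2^{o(s)}$.

If $w_{n+1}=O(w_n)$, then $w_n=O\{s(\log s)^c\}$ for all $n\le n(s)$. Hence $w_n/(\log w_n)^c=O(s)$, and the displayed running time is again $2^{o(s)}$. ∎

**Remark 1.** If the targets consist of two variables, the event in (4) is a union of at most two query events. Any fixed error below $1/8$ can then replace $\varepsilon_k$. In case (iii), equation (4) also shows that answering queries to polynomially many bits is #P-hard under randomized Turing reductions.

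**Example 1.** Take an $\ell\times\ell$ grid with $\ell\ge3$ and opposite corners $u$ and $v$. Add two vertices $x$ and $y$, each adjacent to $u$ and $v$ only. Consider the graphical model with target $A=\{x,y\}$. It has order two.

The only induced paths between the targets are $x,u,y$ and $x,v,y$. Yet removing any face leaves a connected graph that contains a target, so $B=V$ and $w\ge\ell$. By Theorem 3, approximating the fitted table of $(X_x,X_y)$ is NP-hard for this family under randomized reductions, with a fixed number of levels.

Now add the edge $uv$. The graph still contains the grid, but the minimal collapsible set is $\{x,y,u,v\}$. Writing $\tilde p$ for the observed proportions and taking $0/0=0$, we have
$$\hat p(i_x,i_y)=\sum_{i_u,i_v}\frac{\tilde p(i_x,i_u,i_v)\,\tilde p(i_y,i_u,i_v)}{\tilde p(i_u,i_v)}.$$
Thus neither the treewidth of the whole graph nor the union of the induced paths between targets determines the cost.

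## 5. Discussion

Madigan & Mosurski (1990) proposed reducing a model to its minimal collapsible set before fitting it. For models of bounded order with a sufficiently large constant number of levels, our results show that this reduction, followed by junction tree computation, is optimal in the worst case up to a polylogarithmic factor in the exponent, under the hypotheses of Theorem 3. The distance of the difficult region from the target does not matter. A region absorbed in the last round of the algorithm of Heng et al. (2025) can move the fitted target table by a constant amount.

The lower bound concerns worst-case data, and our data sets are not typical samples from the fitted model. For large samples from a correctly specified model, the observed target table is already close to the fitted one. The bound is therefore relevant when the fit is required to high accuracy or the model may be misspecified.

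Three questions remain open. Our constant $d_k$ is large, and we do not know whether the minimal collapsible set governs the cost for binary variables. For models of unbounded order, treewidth is not the right measure, since a saturated model is trivial to fit. Finally, the polylogarithmic loss in the exponent comes only from Lemma 3, so a better embedding would sharpen the threshold directly.
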